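# How Fast Dyadic Distributions Reach Channel Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prefix-free modulator generates a dyadic probability mass function (PMF) on blocks of $k$ channel inputs. Böcherer and Mathar showed that Geometric Huffman Coding (GHC) then loses at most one bit of mutual information per block. We study the smallest possible loss for every finite discrete memoryless channel. The loss is zero if some capacity achieving PMF is dyadic. All other channels fall into four explicit classes. In the first two, the losses at two consecutive block lengths add up to $\Theta(1)$ and $\Theta(1/k)$, respectively. In the third, the loss decays exponentially, and in the fourth, at least doubly exponentially. The last two classes contain all remaining channels for which, under some capacity achieving PMF, the output does not determine the input. For the third class, we give a single-letter upper bound on the base of the exponential and show that it is attained by deterministic channels. We also lower the one-bit guarantee of GHC to $\log_2(4/3)$ bits, the best uniform bound on its Kullback-Leibler distance.

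## I. Introduction

Equiprobable data bits can be turned into non-uniform channel inputs by parsing them with a full prefix-free code and assigning a different input block to each codeword [2]. The resulting PMFs are *dyadic*: their entries lie in
$$\mathbb D=\{0\}\cup\{2^\ell:\ell\in\mathbb Z\}.$$
For a discrete memoryless channel (DMC) with finite alphabets and capacity $\mathsf C$, the price of this restriction at block length $k$ is
$$\Delta_k=k\mathsf C-\max_{p\text{ dyadic}}\mathcal I(p),$$
where $\mathcal I(p)$ is the mutual information between input block and output block. We ask for which channels $\Delta_k$ vanishes, and how fast it does so.

Böcherer and Mathar [1] bound $\Delta_k$ by the Kullback-Leibler (KL) distance between $p$ and the capacity achieving product PMF. They minimize this distance by GHC and obtain $\Delta_k\le\log2$, hence a gap of $O(1/k)$ per channel use. The approach was extended to power constraints in [3] and to fixed-to-variable length matchers in [4]. For fixed-length matchers and non-uniform targets, the KL-distance grows like $\frac12\log k$ [5], [6]; see [7] for targets with memory. These works measure the distance at the channel *input*. It is remarked in [5] that the distance at the *output* may vanish although the one at the input does not. Output approximation is the subject of channel resolvability [8], where random codes have exponentially small KL-distance at rates above the mutual information [9]. This suggests exponential decay of $\Delta_k$ on noisy channels. However, resolvability codes are constrained in rate and may repeat codewords, so their PMFs are in general not dyadic.

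In this work, we classify all finite DMCs by the behavior of $\Delta_k$ (Proposition 3). Suppose that no capacity achieving PMF is dyadic. If the symbols used by capacity achieving PMFs can be told apart at the output without error, then $\Delta_k+\Delta_{k+1}$ is of order $1$ or $1/k$, and we determine which. In all other cases,
$$\Delta_k\le(\beta+o(1))^k$$
with an explicit $\beta<1$. For $\beta>0$ there is also an exponential lower bound, and for $\beta=0$ the decay is at least doubly exponential. The base $\beta$ is exact for deterministic channels with $0<\beta<1$. We do not determine the exact base for general channels. No bound through the input KL-distance can give these rates, since that distance does not tend to zero. Finally, we show that $\Delta_k\le\log\frac43$ for every DMC and every $k$.

Our construction combines randomized rounding [10] with the error feedback used in noise-shaping quantization, see, e.g., [11]. It exploits that powers of two are finely spaced near zero: some blocks are given very small probabilities and then serve to correct the rounding errors of the others.

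Section II presents the construction. Section III states the classification and treats the two fast classes. Section IV treats the two slow classes and GHC.

## II. Dyadic Noise Shaping

Logarithms are natural unless a base is shown. A superscript $(k)$ denotes the $k$-th Kronecker power, and $\mathbf 1$ is the all-ones vector. Products and quotients of vectors are taken entrywise.

Let $q$ be a positive PMF on $N$ points. A *Gram matrix for $q$* is a symmetric positive semidefinite matrix $K$ with non-negative entries and $K\mathbf 1=q$. For a matrix or column vector $A$ with $N$ rows $A_x$, define
$$\|A\|_K=\sqrt{\operatorname{tr}(A^TKA)},\qquad |A|=\max_x\|A_x\|_2 .$$
Then
$$\|q^TA\|_2^2\le\|A\|_K^2\le\sum_xq_x\|A_x\|_2^2\le|A|^2.\tag{1}$$
The first inequality follows from
$$\|(I-\mathbf 1q^T)A\|_K^2=\|A\|_K^2-\|q^TA\|_2^2,\tag{2}$$
and the second from $2A_xA_{x'}^T\le\|A_x\|_2^2+\|A_{x'}\|_2^2$.

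The next proposition assumes a matrix $T$ with short rows that is close to the identity as seen through $K$.

**Proposition 1.** *Let $K$ be a Gram matrix for $q$, and let $L\ge\max\{16,\log_2N\}$ be an integer. Suppose that an $N\times N$ matrix $T$ satisfies*
$$|T|+\epsilon\le L^{-6},\qquad\text{where }\epsilon=\|I-T\|_K.$$
*Then there is a dyadic PMF $p$ with*
$$\|p/q-\mathbf 1\|_K\le18\,\bigl(L^2\epsilon+2^{-L/4}\bigr).$$

*Proof:* See the appendix. ∎

Two elementary operations are used in the proof and again in Section IV. To *round* a number $v\in[2^\ell,2^{\ell+1})$ means to replace it at random by $2^\ell$ or $2^{\ell+1}$ so that the mean is $v$. This changes the number by at most $v$. The second operation is the greedy step of [1, Lemma 1].

**Lemma 1.** *If the entries of a vector lie in $\mathbb D$ and their sum lies in $[1,2)$, then setting some of them to zero gives a dyadic PMF.*

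*Proof:* All entries are at most $1$. Add the positive entries in decreasing order. Both $1$ and the current partial sum are integer multiples of the next entry, so the partial sums cannot skip $1$. ∎

We now pass to blocks. Let $G$ be a Gram matrix for a positive PMF $q$ on $m$ points, with spectral decomposition $G=\sum_\mu\mu\Pi_\mu$. Put $\Pi_0=0$ if $G$ is invertible. With the convention $0^0=1$, define
$$\beta=\sum_{i=1}^m\prod_\mu\mu^{(\Pi_\mu)_{ii}}.\tag{3}$$
The $i$-th term is a weighted geometric mean of the eigenvalues, and the corresponding arithmetic mean is $G_{ii}$. Therefore
$$\beta\le\operatorname{tr}G\le1.\tag{4}$$
Both inequalities are equalities if $G$ is diagonal, and both are strict otherwise. Moreover, $\beta=0$ if and only if $(\Pi_0)_{ii}>0$ for all $i$.

**Proposition 2.** *Let $\chi_k$ be the minimum of $\|p/q^{(k)}-\mathbf 1\|^2_{G^{(k)}}$ over all dyadic PMFs $p$ on blocks of length $k$.*

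1. *If $\beta<b<1$, then $\chi_k\le b^k$ for all large $k$.*
2. *If $\beta=0$, then there is a $c>0$ such that $\chi_k\le\exp(-e^{ck})$ for all large $k$.*

*Proof:* Write $K=G^{(k)}$. This is a Gram matrix for $q^{(k)}$.

1) Power means tend to the geometric mean as their order tends to zero. Hence
$$\beta_s=\sum_i\bigl((G^s)_{ii}\bigr)^{1/s}\longrightarrow\beta\qquad(s\downarrow0).$$
Fix $s\in(0,1)$ with $\beta_s<b$. For a block $x$, let $n_x$ be the number of distinct blocks obtained by permuting its positions. Let $W$ be diagonal with $W_{xx}=b^k/n_x$. There are at most $(k+1)^m$ types, so $\operatorname{tr}W\le(k+1)^mb^k$.

Let $T$ be the orthogonal projector onto the span of the eigenvectors of $K-W$ with positive eigenvalues. The trace inequality of Audenaert et al. [13], valid for any two positive semidefinite matrices, gives
$$\operatorname{tr}K(I-T)+\operatorname{tr}WT=\tfrac12\bigl(\operatorname{tr}K+\operatorname{tr}W-\|K-W\|_{\rm tr}\bigr)\le\operatorname{tr}K^sW^{1-s},$$
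where $\|\cdot\|_{\rm tr}$ is the trace norm. By Hölder's inequality,
$$\operatorname{tr}K^sW^{1-s}=\sum_x(K^s)_{xx}W_{xx}^{1-s}\le\beta_s^{ks}(\operatorname{tr}W)^{1-s}\le b^k\eta_k,$$
where $\eta_k=(k+1)^m(\beta_s/b)^{ks}$ decays exponentially.

Since $T$ is a projector, $\epsilon^2=\operatorname{tr}K(I-T)\le b^k\eta_k$, and row $x$ of $T$ has squared norm $T_{xx}$. The matrices $K$ and $W$ commute with all permutations of the positions, and so does $T$. Thus $T_{xx}$ depends only on the type of $x$, which gives $b^kT_{xx}\le\operatorname{tr}WT$. It follows that $|T|^2\le\eta_k$. For large $k$, Proposition 1 applies with $L=k^2$ and yields
$$\chi_k\le324\bigl(k^4\sqrt{b^k\eta_k}+2^{-k^2/4}\bigr)^2\le b^k.$$

2) Take $T=(I-\Pi_0)^{(k)}$, the projector onto the range of $K$. Then $\epsilon=0$ and $|T|^2=\lambda^k$, where $\lambda=1-\min_i(\Pi_0)_{ii}\in(0,1)$. For large $k$, Proposition 1 applies with $L=\lfloor\lambda^{-k/12}\rfloor$ and gives $\chi_k\le324\cdot2^{-L/2}$. ∎

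## III. Discrete Memoryless Channel

Consider a DMC with $m$ inputs, $n$ outputs and transition matrix $H=(h_{ji})$. Column $h_i$ is the output PMF of input $i$, and outputs that never occur are deleted. All capacity achieving PMFs induce the same positive output PMF $r^*$, and
$$\gamma_i=\mathsf C-\mathrm D(h_i\Vert r^*)\ge0,$$
with equality on the support of every capacity achieving PMF [14, Sec. 4.5]. For a PMF $p$ on blocks $x=(x_1,\dots,x_k)$, expanding the mutual information gives
$$k\mathsf C-\mathcal I(p)=\mathrm D\bigl(H^{(k)}p\,\Vert\, r^{*(k)}\bigr)+\sum_xp_x\sum_{t=1}^k\gamma_{x_t}.\tag{5}$$

We call an input symbol $i$

- *tight* if $\gamma_i=0$;
- *active* if some capacity achieving PMF gives it positive probability;
- *rigid* if it is active and all capacity achieving PMFs give it the same probability.

Let $\mathcal A$ be the set of active symbols, and let $H_{\mathcal A}$ consist of their columns. The channel is *separated* if these columns have disjoint supports. By convexity, there is a capacity achieving PMF $p^*$ with support $\mathcal A$. We fix one and define $\beta$ by (3) for the matrix
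$$G_{ii'}=p_i^*p_{i'}^*\sum_j\frac{h_{ji}h_{ji'}}{r_j^*},\qquad i,i'\in\mathcal A,$$
which is a Gram matrix for $p^*$ on $\mathcal A$.

If some capacity achieving PMF is dyadic, then so are its Kronecker powers, and $\Delta_k=0$ for all $k$. Our main result covers all other channels. From here on, $c$ denotes a positive constant that depends only on the channel and may change between occurrences.

**Proposition 3.** *Suppose that no capacity achieving PMF is dyadic. Then exactly one of the following cases holds.*

**(a)** *The channel is separated and every tight symbol is active. Then*
$$\Delta_k+\Delta_{k+1}=\Theta(1).$$

**(b)** *The channel is separated and some tight symbol is not active. Then*
$$\Delta_k+\Delta_{k+1}=\Theta(1/k).$$

**(c)** *The channel is not separated and some symbol is rigid. Then $0<\beta<1$,*
$$\limsup_{k\to\infty}\Delta_k^{1/k}\le\beta,\qquad\text{and}\qquad\Delta_k\ge c^k\ \text{ for all }k.$$

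**(d)** *No symbol is rigid. Then $\beta=0$ and, for all large $k$,*
$$\Delta_k\le\exp(-e^{ck}).$$

For illustration, take a graph on six vertices. Its edges are the inputs, and the output is a uniformly chosen endpoint of the transmitted edge. Each graph in the table gives $\mathsf C=\log3$, and all of its edges are tight.

| Graph | Capacity achieving PMFs | Case |
|---|---|---|
| three disjoint edges | $(\frac13,\frac13,\frac13)$ | (a) |
| path | $(\frac13,0,\frac13,0,\frac13)$ | (b) |
| two triangles | $(\frac16,\dots,\frac16)$ | (c), with $\beta=2^{-4/3}$ |
| cycle | $(u,v,u,v,u,v)$ with $u+v=\frac13$ | (d) |

As a further example, the Z-channel with crossover probability $\frac12$ has $p^*=(\frac35,\frac25)$ and $G=\frac1{20}\left(\begin{smallmatrix}9&3\\3&5\end{smallmatrix}\right)$. It belongs to case (c), with $\beta\approx0.630$.

We prove (c) and (d) in the next two subsections, and (a) and (b) in Section IV.

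### A. Upper Bounds

The matrix $G$ is diagonal if and only if the channel is separated. By (4), $\beta<1$ for all other channels.

The entries of any $v\in\ker H_{\mathcal A}$ sum to zero. By (5), $p^*+tv$ is therefore capacity achieving for small $|t|$. Conversely, two capacity achieving PMFs differ by such a vector. Hence an active symbol $i$ is rigid if and only if
$$v_i=0\quad\text{for all }v\in\ker H_{\mathcal A}.\tag{6}$$
Since $\ker G=\{v/p^*:v\in\ker H_{\mathcal A}\}$, condition (6) is equivalent to $(\Pi_0)_{ii}=0$. Thus $\beta=0$ exactly when no symbol is rigid. For a separated channel, $H_{\mathcal A}$ is injective and all active symbols are rigid. The four cases are therefore exclusive and exhaustive.

For a vector $v$ indexed by input blocks, put
$$\|v\|_*^2=\sum_y\frac{(H^{(k)}v)_y^2}{r_y^{*(k)}}.$$
If $p$ uses only tight symbols, then (5) and $\log u\le u-1$ give
$$k\mathsf C-\mathcal I(p)\le\|p-p^{*(k)}\|_*^2.\tag{7}$$
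For $p$ supported on $\mathcal A^k$, the right-hand side equals $\|p/p^{*(k)}-\mathbf 1\|_{G^{(k)}}^2$. So $\Delta_k\le\chi_k$, and Proposition 2 proves (d) and the upper bound in (c).

### B. Lower Bounds

An optimal dyadic PMF may use inactive symbols. The following lemma limits what it can gain from them. Let
$$\rho_k=\inf\bigl\{\|H_{\mathcal A}^{(k)}d-r^{*(k)}\|_1:\ d\in\mathbb D^{\mathcal A^k}\bigr\}.$$

**Lemma 2.** *We have $\Delta_k\ge c\rho_k^2/k$. If every tight symbol is active, then $\Delta_k\ge c\rho_k^2$.*

*Proof:* Let $p$ attain $\Delta_k$, and let $\eta$ be its mass outside $\mathcal A^k$. Restricting $p$ to $\mathcal A^k$ and using (5) and Pinsker's inequality, we get
$$\rho_k\le\sqrt{2\Delta_k}+\eta.$$
Let $\bar p$ be the average of the $k$ marginals of $p$. Then $\eta\le k\sum_{i\notin\mathcal A}\bar p_i$. Memorylessness and concavity give $\mathcal I(p)\le k\mathcal I(\bar p)$, so by (5),
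$$\mathrm D(H\bar p\Vert r^*)+\gamma^T\bar p\le\Delta_k/k.$$
Recall that $\Delta_k\le\log2<1$. If $\gamma_i>0$ for all $i\notin\mathcal A$, we obtain $\eta=O(\Delta_k)$, and the second claim follows.

For the first claim we use Hoffman's theorem [15]: the distance of a point from the solution set of a fixed feasible system of linear equations and inequalities is at most a constant times its total violation of the system. The capacity achieving PMFs are the solutions of $u\ge0$, $Hu=r^*$, $\gamma^Tu=0$, and they vanish outside $\mathcal A$. Hence
$$\sum_{i\notin\mathcal A}\bar p_i=O\bigl(\|H\bar p-r^*\|_1+\gamma^T\bar p\bigr)=O\bigl(\sqrt{\Delta_k/k}\bigr).$$
Thus $\eta=O(\sqrt{k\Delta_k})$, which gives the first claim. ∎

To finish case (c), it now suffices to show $\rho_k\ge c^k$. Let $a$ be rigid. By (6), there is a vector $f$ such that $f^TH_{\mathcal A}$ is the $a$-th unit row vector. Put $F=\max_j|f_j|$. Let $\mathcal Z$ be the set of positive multiples of vectors in $\mathbb D^{\mathcal A}$. It is closed, because $\mathbb D$ is closed and factors in $[1,2]$ suffice. Fix any $d\in\mathbb D^{\mathcal A^k}$ and write $v=H_{\mathcal A}^{(k)}d-r^{*(k)}$.

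Suppose first that no $u\in\mathcal Z$ satisfies $H_{\mathcal A}u=r^*$. On $\mathcal Z$, the function $\|H_{\mathcal A}u-r^*\|_1$ is continuous, positive, and at least $\|u\|_1-1$. It therefore has a minimum $c_0>0$. Define $u\in\mathcal Z$ by $u_i=d_{(i,a,\dots,a)}/(p_a^*)^{k-1}$. Applying $f^T$ to the last $k-1$ tensor factors of $v$ gives $(p_a^*)^{k-1}(H_{\mathcal A}u-r^*)$. Consequently,
$$\|v\|_1\ge c_0\,(p_a^*/F)^{k-1}.$$

Suppose instead that such a $u$ exists. It is a capacity achieving PMF whose nonzero entries have powers of two as ratios. Hence $p_a^*=u_a$ is rational, say with denominator $B$. It is not a power of two, since otherwise $u$ would be dyadic. So $(p_a^*)^k\notin\mathbb D$. The entry $d_{(a,\dots,a)}$ is either at most $(p_a^*)^k/2$ or a rational number with denominator below $2B^k$. In both cases,
$$F^k\|v\|_1\ge\bigl|(f^{(k)})^Tv\bigr|=\bigl|d_{(a,\dots,a)}-(p_a^*)^k\bigr|\ge\tfrac12B^{-2k}.$$
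This completes the proof of (c).

### C. Tightness of the Rates

Let $\langle u\rangle$ be the distance from $u$ to the nearest integer. As for Huffman block codes [16], the fractional parts of log-probabilities govern the rounding error. Since $1-2^{-t}\ge t/2$ on $[0,1]$, every $v>0$ and $d\in\mathbb D$ satisfy
$$|d/v-1|\ge\bigl|\sqrt{d/v}-1\bigr|\ge\tfrac14\langle\log_2v\rangle.\tag{8}$$
For i.i.d. symbols $X_1,X_2,\dots$ with any distribution on $\mathcal A$, put $Z_k=\sum_{t\le k}\log_2p^*_{X_t}$. The triangle inequality gives
$$\mathbb E\langle Z_k\rangle+\mathbb E\langle Z_{k+1}\rangle\ge\mathbb E\langle Z_1\rangle.\tag{9}$$

Call an output $j$ *revealing* if only one input $i(j)$ can produce it. Let $\alpha$ be the probability of the revealing outputs under $r^*$.

**Proposition 4.** *If all symbols are active and $p^*_{i(j)}\notin\mathbb D$ for some revealing output $j$, then $\Delta_k+\Delta_{k+1}\ge c\alpha^k$.*

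*Proof:* Let $p$ attain $\Delta_k$, and let $r=H^{(k)}p$. A block $y$ of revealing outputs determines its input block $x$, and $r_y/r_y^{*(k)}=p_x/p_x^{*(k)}$. Let $X_t=i(Y_t)$, where the $Y_t$ are drawn independently from $r^*$ conditioned on being revealing. The KL-distance dominates the squared Hellinger distance, so (5) and (8) give
$$\Delta_k\ge\sum_y\Bigl(\sqrt{r_y}-\sqrt{r_y^{*(k)}}\Bigr)^2\ge\frac{\alpha^k}{16}\bigl(\mathbb E\langle Z_k\rangle\bigr)^2.$$
By assumption $\mathbb E\langle Z_1\rangle>0$, and (9) concludes the proof. ∎

*Deterministic channels.* Here all symbols are active and $r^*$ is uniform. If $n$ is a power of two, then a dyadic PMF achieves capacity. Otherwise, suppose that $n_1$ outputs have a single preimage, with $0<n_1<n$. The matrix $G$ has one block of rank one per output, and only blocks of size one contribute to (3). So $\beta=n_1/n=\alpha$, and
$$\lim_{k\to\infty}(\Delta_k+\Delta_{k+1})^{1/k}=\beta.$$

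*Erasure channels.* Let the erasure probability be $1-\alpha\in(0,1)$, and let $m$ not be a power of two. The eigenvalues of $G$ are $1/m$ and, with multiplicity $m-1$, $\alpha/m$. This gives $\beta=\alpha^{1-1/m}$. By Proposition 4, the exponent $\log(1/\beta)$ is optimal up to a factor of at most $m/(m-1)$. For comparison, rounding the entries of $p^{*(k)}$ independently bounds the mean of $\|\cdot\|_*^2$ of the error by $(\operatorname{tr}G)^k$. As $\alpha\to0$, we have $\operatorname{tr}G\to1/m$, whereas $\beta\to0$.

*The six-cycle.* A full code tree with at most $N=6^k$ leaves has depth below $N$. The probability that the first output takes a given value is thus a multiple of $2^{-N-1}$, and it differs from $\frac16$ by at least $2^{-N-1}/3$. Pinsker's inequality gives $\Delta_k\ge4^{-6^k}/18$. The doubly exponential form of (d) therefore cannot be improved in general.

## IV. Separated and Noiseless Channels

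Assume that $p^*$ is not dyadic, and draw the $X_t$ from $p^*$. Then $\mathbb E\langle Z_1\rangle>0$. By (8), every $d\in\mathbb D^{\mathcal A^k}$ satisfies
$$\|d-p^{*(k)}\|_1\ge\tfrac14\mathbb E\langle Z_k\rangle.\tag{10}$$
Together with (9) and Pinsker's inequality, this shows that the input KL-distance minimized in [1] does not tend to zero.

For a separated channel, $H_{\mathcal A}^{(k)}$ preserves the $\ell_1$ norm. Hence (9) and (10) give $\rho_k+\rho_{k+1}\ge c$, and Lemma 2 proves the lower bounds in (a) and (b). The upper bound in (a) is that of [1]. A lower bound for each single $k$ is false in case (a). For the noiseless ternary channel, a uniform PMF on $2^{\lfloor k\log_23\rfloor}$ blocks shows that $\liminf\Delta_k=0$.

### A. Using an Inactive Symbol

It remains to show $\Delta_k=O(1/k)$ in case (b). A small probability on a tight inactive symbol costs mutual information only to second order. The same effect underlies the exotic channels of [17].

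Let $a$ be tight and inactive, and put $M=\max_jh_{ja}/r_j^*$. Let $q$ be the PMF of a block that has $a$ in one uniformly chosen position and independent symbols from $p^*$ elsewhere. Then
$$\frac{(H^{(k)}q)_y}{r_y^{*(k)}}=\frac1k\sum_{t=1}^k\frac{h_{y_ta}}{r^*_{y_t}}\le M.\tag{11}$$
Under $r^{*(k)}$, the summands are independent with mean $1$ and second moment at most $M$. Hence $\|q-p^{*(k)}\|_*^2\le M/k$ and $\|q\|_*\le M$.

Round the positive entries of $(1+1/k)q$ independently. This gives $d=(1+1/k)q+\xi$ with $|\xi_x|\le2q_x$ and $d_x\le4q_x$. By independence and $\operatorname{tr}G=1$,
$$\mathbb E\|\xi\|_*^2\le\frac4k\Bigl(\sum_j\frac{h_{ja}^2}{r_j^*}\Bigr)(\operatorname{tr}G)^{k-1}\le\frac{4M}k,\qquad
\mathbb E(\mathbf 1^T\xi)^2\le\frac4k\Bigl(\sum_i(p_i^*)^2\Bigr)^{k-1}.$$
The second bound decays exponentially, because $p^*$ is not a point mass. For large $k$, Markov's inequality therefore gives an outcome with $\|\xi\|_*^2\le8M/k$ and $|\mathbf 1^T\xi|\le1/k$.

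For this outcome, $\mathbf 1^Td\in[1,1+2/k]$. Lemma 1 yields a dyadic PMF $p=d-g$ with $0\le g\le4q$ and $\mathbf 1^Tg\le2/k$. By (11), $\|g\|_*^2\le4M\cdot2/k$. Each of the four terms in
$$p-p^{*(k)}=(q-p^{*(k)})+q/k+\xi-g$$
thus has $\|\cdot\|_*=O(k^{-1/2})$. Since $p$ uses only tight symbols, (7) gives $\Delta_k=O(1/k)$. This completes the proof of Proposition 3. ∎

### B. The Best Constant for GHC

In case (a), the order of the bound in [1] is correct. Its constant can be improved by a telescoping argument like the one Gallager used for Huffman codes [18].

**Proposition 5.** *Every PMF $q$ satisfies $\mathrm D(\mathrm{GHC}(q)\Vert q)\le\log\frac43$. No smaller constant is valid for all $q$.*

*Proof:* A step of GHC replaces the two smallest entries $a\ge b$ of the current vector by $\max\{a,2\sqrt{ab}\}$. By [1, Appendix], this preserves the minimum KL-distance of a dyadic PMF to the vector. If $v$ is the last remaining entry, then $\mathrm D(\mathrm{GHC}(q)\Vert q)=-\log v$.

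A step lowers the sum of the entries by $b$ if $a\ge4b$, and by $(\sqrt a-\sqrt b)^2$ otherwise. In both cases the decrease is at most $(a-b)/3$. After the step, all entries are at least $a$. The intervals $[b,a]$ of the successive steps therefore have disjoint interiors and lie in $[0,v]$. Summing gives $1-v\le v/3$, so $v\ge\frac34$.

For $q_i$ proportional to $4^{-i}$, $i=1,\dots,m$, every step discards the smallest entry. Then $v=q_1$, which tends to $\frac34$ as $m\to\infty$. ∎

Inserting this into [1, Sec. III] gives $\Delta_k\le\log\frac43$ for every DMC and every $k$. For memoryless noiseless channels with smallest symbol weight $w_{\min}$, [1, Sec. IV] likewise gives a rate of at least $\mathsf C-\log(4/3)/(kw_{\min})$.

## Appendix: Proof of Proposition 1

We first arrange that $T$ preserves total probability. Put $E=(I-\mathbf 1q^T)(I-T)$ and replace $T$ by $I-E=T+\mathbf 1q^T(I-T)$. By (1) and (2), we then have
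$$I=T+E,\qquad|T|\le L^{-6},\qquad q^TE=0,\qquad\|E\|_K\le\epsilon.$$

**Lemma 3.** *Let $A$ be an $N\times N$ matrix, and let $B$ have $N$ rows. Let $\Xi$ be diagonal with independent zero-mean entries $\xi_x\in[-b,b]$. Each of the inequalities*
$$|A\Xi B|\le Lb\,|A|\,|B|,\qquad\|A\Xi B\|_K\le L^2b\,\|A\|_K\,|B|$$
*fails with probability at most $L^{-4}$.*

*Proof:* Put $\sigma=b|A||B|$, which we may assume positive. Row $y$ of $A\Xi B$ is $\sum_xA_{yx}\xi_xB_x$. Its norm has second moment at most $\sigma^2$, and hence mean at most $\sigma$. Changing $\xi_x$ changes this norm by at most $c_x=2b|A_{yx}||B|$, and $\sum_xc_x^2\le4\sigma^2$. By the bounded differences inequality [19], the norm exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_xc_x^2)$. Take $t=(L-1)\sigma$ and sum over the $N\le2^L$ rows. The failure probability is at most $2^Le^{-(L-1)^2/2}\le L^{-4}$.

The second claim follows from Markov's inequality and
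$$\mathbb E\|A\Xi B\|_K^2=\sum_x\mathbb E[\xi_x^2]\,(A^TKA)_{xx}\|B_x\|_2^2\le b^2\|A\|_K^2|B|^2.\qquad∎$$

With $B=\mathbf 1$, the lemma applies to $A\xi$ for a random vector $\xi$.

Call a set $S$ of indices *absorbing* if there is a decomposition $I=T_S+E_S+R_S$ in which the rows of $T_S$ outside $S$ are zero and
$$|T_S|\le L^{-2},\qquad q^TE_S=0,\qquad\|E_S\|_K\le2\epsilon,\qquad|R_S|\le2^{-L}.$$
Supersets of absorbing sets are absorbing. We fix one decomposition for each absorbing set. The proof of the next lemma adapts the golfing scheme of Gross [12].

**Lemma 4.** *If $S$ contains each index independently with probability $\theta\ge L^{-2}$, then $S$ is absorbing with probability at least $1-2L^{-3}$.*

*Proof:* Let $V_1,\dots,V_L$ be independent sets, each containing every index independently with probability $L^{-3}$. We can couple them with $S$ so that their union lies in $S$. Let $D_i$ be diagonal with entries $L^3$ on $V_i$ and $0$ elsewhere. Then $\Xi_i=I-D_i$ satisfies the assumptions of Lemma 3 with $b=L^3$.

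Define $Q_0=T$ and $Q_i=T\Xi_iQ_{i-1}$. Since $I=T+E$,
$$Q_{i-1}=D_iQ_{i-1}+E\Xi_iQ_{i-1}+Q_i.$$
Summing over $i$ gives
$$I=\underbrace{\sum_{i=1}^LD_iQ_{i-1}}_{T_S}+\underbrace{E+\sum_{i=1}^LE\Xi_iQ_{i-1}}_{E_S}+\underbrace{Q_L}_{R_S}.$$
The rows of $T_S$ vanish outside $S$, and $q^TE_S=0$. Apply Lemma 3 conditionally on $V_1,\dots,V_{i-1}$. With probability at least $1-2L^{-3}$, we have for all $i$
$$|Q_i|\le L^{-2}|Q_{i-1}|\le\tfrac12|Q_{i-1}|,\qquad\|E\Xi_iQ_{i-1}\|_K\le L^5\epsilon\,|Q_{i-1}|.$$
On this event $|Q_i|\le2^{-i}L^{-6}$. Therefore $|T_S|\le2L^{-3}$, $\|E_S\|_K\le(1+2/L)\epsilon$, and $|R_S|\le2^{-L}$. ∎

Put $\delta=20\cdot2^{-L/2}<0.08$. We construct a positive vector $z$ such that all entries of $d=(1+\delta)qz$ are powers of two.

*Reserving small entries.* Give each index $x$ a uniform label $J_x\in\{0,\dots,L\}$ and a uniform sign $\sigma_x\in\{-1,1\}$, all independent. Define
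$$S_0=\{x:J_x=0\},\qquad S_j=\{x:J_x=j,\ \sigma_x=-1\}\quad(1\le j\le L),$$
and put $\xi^0_x=\sigma_x(1-2^{-J_x})$. These sets are disjoint, and each satisfies the assumption of Lemma 4. When $S_j$ is absorbing, write $T_j,E_j,R_j$ for its decomposition.

Given the labels, $S_0$ is fixed, and the entries of $\xi^0$ are independent, have mean zero and are bounded by $1$. Since $2(L+1)L^{-3}+2L^{-4}<1$, Lemmas 3 and 4 give an outcome in which all $S_j$ are absorbing and
$$|T_0\xi^0|\le1/L,\qquad\|E_0\xi^0\|_K\le2L^2\epsilon.$$
Fix this outcome and start with
$$z=\mathbf 1+(I-T_0)\xi^0.$$
Let $U_j=S_j$ for $j\ge1$, and let $U_0$ consist of all remaining indices. Then $z_x=2^{-j}$ on $U_j$ for $j\ge1$. Since $\xi^0$ vanishes on $S_0$, we also have $0<z_x\le2$ on $U_0$.

*Rounding and passing on the errors.* We perform stages $j=1,\dots,L+1$. At the start of stage $j$, we will have
$$0<z_x\le2^{2-j}\qquad(x\in U_{j-1}).\tag{12}$$
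This holds for $j=1$. In stage $j$, round the numbers $(1+\delta)q_xz_x$, $x\in U_{j-1}$, independently. Let $\xi^j$ be the corresponding change of $z$. It vanishes outside $U_{j-1}$, and its entries are independent with mean zero and $|\xi^j|\le2^{2-j}$.

For $j\le L$, Lemma 3 gives an outcome with
$$|T_j\xi^j|\le2^{2-j}/L\le2^{-j}/4,\qquad\|E_j\xi^j\|_K\le2^{3-j}L^2\epsilon.$$
Fix it and replace $z$ by $z+\xi^j-T_j\xi^j$. The last term changes only entries in $U_j$, which were equal to $2^{-j}$. So (12) holds for the next stage, and entries already rounded are not altered. In stage $L+1$, we add any outcome $\xi^{L+1}$ without correction.

Now all entries of $d$ are powers of two, and $0<z_x\le4$. Moreover,
$$z-\mathbf 1=\sum_{j=0}^LE_j\xi^j+f,\qquad f=\sum_{j=0}^LR_j\xi^j+\xi^{L+1}.$$
By the Cauchy-Schwarz inequality and $N\le2^L$,
$$|f|\le8\sqrt N\,2^{-L}+2^{1-L}\le\delta/2.$$
With (1), this gives
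$$\|z-\mathbf 1\|_K\le16L^2\epsilon+\delta/2.\tag{13}$$

*Normalizing.* Since $q^TE_j=0$ for all $j$,
$$\mathbf 1^Td=(1+\delta)(1+q^Tf)\in[1,1+2\delta].$$
Lemma 1 gives a dyadic PMF $p\le d$. The vector $g=(d-p)/q$ satisfies $0\le g_x\le5$ and $q^Tg\le2\delta$, so $\|g\|_K^2\le10\delta$ by (1). Finally,
$$p/q-\mathbf 1=(1+\delta)(z-\mathbf 1)+\delta\mathbf 1-g,$$
and (13) yields
$$\|p/q-\mathbf 1\|_K\le18L^2\epsilon+2\delta+\sqrt{10\delta}\le18\bigl(L^2\epsilon+2^{-L/4}\bigr).\qquad∎$$
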